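# The Sample Complexity of Trading Convergence Probability for Speed in Learning-to-Optimize

Claude

*Autonomous unpublished manuscript*

**Abstract.** PAC-Bayesian learning-to-optimize gains speed by letting the learned algorithm fail on a small share of the problems. Two of its bottlenecks are the construction of the prior and the number of hyperparameters. We determine how far both can be improved on quadratic problems. The competitor is any first-order method with predetermined scalar coefficients that reduces the error by a factor $e$ per $T$ iterations and tolerates a relative error $\rho$ in the scale of the gradient. The learned method may be $s\ge2$ times slower. We show that the effective dimension of this task is
$$d=\frac{\log^2T\,\log(1/\rho)}{\log s},$$
however many hyperparameters the competitor has. Against a competitor that never fails, the minimax failure probability from $N$ training problems is $\Theta(\min\{1,d/N\})$. The smallest Kullback–Leibler divergence that a data-independent prior can guarantee is $\Theta(d\log(1/\rho))$, for condition numbers between $T^7$ and $e^{1/\rho}$. Gradient Descent with explicit step-sizes attains both bounds, and a single prior serves every convergence probability.

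## 1 Introduction

Let $H$ be a random symmetric positive definite matrix. We study the problem
$$\min_{x\in\mathbb R^n}\ \ell(x,H):=\tfrac12\langle x-x^*,H(x-x^*)\rangle .$$
Sucker and Ochs (2022) learn the hyperparameters of an optimization algorithm from samples by minimizing a PAC-Bayesian bound, and they test the approach on such problems. Their central idea is to give up convergence on rare instances in exchange for speed on the others. They report that the prior is hard to construct and that the resulting trade-off is conservative, and they expect difficulties with many hyperparameters. This raises two questions:

i) How many training problems are needed to come close to the best trade-off between speed and convergence probability, if every coefficient of every iteration may be tuned?

ii) How small can the divergence term be made by a good choice of the prior?

Counting parameters gives a pessimistic answer. A method with $K$ iterations acts through a polynomial of degree $K$, so it can realize any pattern of success and failure on $K$ one-dimensional problems with distinct curvatures. We show that the answer becomes polylogarithmic once the learner may use twice as many iterations as a competitor with a tiny margin, and we find its exact order.

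### 1.1 Our Contributions

- We prove that every learning procedure, PAC-Bayesian or not, has failure probability $\Omega(\min\{1,d/N\})$ on some distribution for which a competitor never fails (Theorem 7.1). We also prove that every data-independent prior incurs a divergence of $\Omega(d\log(1/\rho))$ (Theorem 7.2).
- We show that every competitor can be replaced by a Gradient Descent schedule that is determined by $O(d)$ eigenvalues (Theorem 5.4). This number does not depend on the horizon, the dimension or the condition number.
- We deduce that both lower bounds are attained up to absolute constants. We also obtain a PAC-Bayesian oracle inequality against competitors with any convergence probability (Theorems 6.1 and 6.2).

## 2 Related Work

**Learning-to-Optimize with Guarantees.** The framework of Sucker and Ochs (2022) was extended by Sucker, Fadili and Ochs (2024) and by Ochs and Sucker (2024). Sambharya and Stellato (2024) learn step-size sequences and certify them on held-out data. Ranjan, Park and Stellato (2026) give distributionally robust guarantees for methods with scalar coefficients. *We ask how much data any such procedure needs in order to be nearly as fast as the best method.*

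**Sample Complexity of Tuning.** Gupta and Roughgarden (2017) bound the pseudo-dimension for a single step-size, and Khodak et al. (2023) treat the relaxation parameter of a linear solver. For schedules of length $K$ on piecewise polynomial objectives, Sharma (2025) bounds the pseudo-dimension by $\tilde O(K^2)$. Sharma (2026) proves a lower bound $\Omega(K^2)$ for piecewise quadratic, possibly discontinuous objectives. *For quadratics, and with a margin and a slowdown, we replace polynomial dependence on the number of iterations by a sharp polylogarithmic one. Our lower bound holds for every learner.*

**Choice of the Prior.** Dziugaite et al. (2021) show that data-dependent priors can be needed for good bounds. Livni and Moran (2020) show that no prior explains the learnability of thresholds. *We find the optimal order of the divergence for a learning-to-optimize problem.*

**Polynomials and Potential Theory.** Step-sizes derived from extremal polynomials go back to Young (1953). Driscoll, Toh and Trefethen (1998) survey the description of convergence rates by Green functions. Altschuler and Parrilo (2024) draw inverse step-sizes from the equilibrium measure. Pedregosa and Scieur (2020) and Goujaud et al. (2022) exploit a known spectral density or a known gap. The closest analysis is that of Kelner et al. (2021), who estimate the Green function of given intervals at separated scales. *We treat arbitrary unknown spectra and ask how finely they must be resolved.*

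**Techniques.** We use sample compression (Littlestone and Warmuth, 1986), the leave-one-out argument (Vapnik and Chervonenkis, 1974) and the rare-instance device of Ehrenfeucht et al. (1989). Inequalities (6) and (8) below are variants of a lemma of Benedicks (1980). The last step in Appendix A.6 follows the integral-inequality method of Kjellberg (1963).

## 3 Preliminaries and Notation

The letters $c,C$ denote positive absolute constants that may change from line to line. Numbered constants are fixed. For $A\subset\mathbb R$ we write $|A|$ for its Lebesgue measure.

We place eigenvalues on a logarithmic axis. An *interval set* $E\subset\mathbb R$ is a non-empty finite union of compact intervals of positive length. Let $g_E$ be the Green function of $\mathbb C\setminus\exp(E)$ with pole at infinity. Let $\mu_E$ be the image under $\log$ of the equilibrium measure of $\exp(E)$. Put
$$\gamma(E):=g_E(0),\qquad U_E(z):=g_E(e^z),\qquad M_E(t):=g_E(-e^t),\qquad f(z):=\log|1-e^z| .$$
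Then
$$U_E(z)=\gamma(E)+\int f(z-y)\,\mu_E(dy),\qquad M_E(t)=\gamma(E)+\int\log(1+e^{t-y})\,\mu_E(dy).\tag{1}$$
We use the following standard facts (Ransford, 1995; Saff and Totik, 1997).

- **(P1)** The function $g_E$ is continuous and subharmonic on $\mathbb C$. It vanishes on $\exp(E)$ and is positive and harmonic elsewhere. The probability measure $\mu_E$ has support $E$ and a density with at most inverse square-root singularities. The equilibrium measure of an interval is its arcsine law, and its capacity is a quarter of its length.
- **(P2)** If $E'\subset E$, then $g_{E'}\ge g_E$, and $\mu_E\le\mu_{E'}$ on $E'$.
- **(P3)** (Bernstein–Walsh) Every polynomial $P$ of degree at most $K$ satisfies $|P(0)|\le e^{K\gamma(E)}\max_{t\in E}|P(e^t)|$.

The *weight* $w_E(dt):=\mu_E(dt)/M_E(t)$ will measure how much a part of $E$ matters for the convergence rate.

**Lemma 3.1.** *For every interval set $E$ and all $t,\varphi\in\mathbb R$:*

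a) $0<M_E'(t)\le\min\{1,M_E(t)\}$ *and* $M_E(t)\ge\gamma(E)+\mu_E((-\infty,t])\log2$.

b) $\sin^2(\varphi/2)\,M_E(t)\le U_E(t+i\varphi)\le M_E(t)$.

c) $w_E([t,t+1])\le4$. *If $\gamma(E)\ge1/T$ with $T\ge3$, then* $w_E(\mathbb R)\le2\log T$.

The proof is in Appendix A.1. We also need the basic PAC-Bayesian inequality (Catoni, 2007; Sucker and Ochs, 2022).

**Lemma 3.2.** *Let the prior $\mathbb P_{\mathfrak H}$ be independent of the dataset $\mathfrak D_N$, and let $\Phi(\alpha,\mathfrak D_N)$ be bounded and measurable with $\mathbb E_{\mathfrak D_N}\mathbb E_{\mathfrak H}[e^{\Phi}]\le1$. With probability at least $1-\epsilon$, all $\mathbb Q\ll\mathbb P_{\mathfrak H}$ satisfy $\mathbb E_{\mathbb Q}[\Phi]\le D_{KL}(\mathbb Q\Vert\mathbb P_{\mathfrak H})+\log(1/\epsilon)$.*

## 4 Problem Setup

We consider all methods of the form
$$x^{(k+1)}=x^{(k)}-\sum_{j\le k}\tau_{kj}\nabla\ell(x^{(j)},H),\qquad 0\le k<K,$$
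with real coefficients $\tau_{kj}$. These include Gradient Descent, Heavy-ball and Nesterov's method with arbitrary schedules. The hyperparameter $\alpha$ consists of $K=K_\alpha\ge1$ and all coefficients. The output satisfies $x^{(K)}-x^*=P_\alpha(H)(x^{(0)}-x^*)$, where $P_\alpha$ is a polynomial of degree at most $K$ with $P_\alpha(0)=1$.

The dataset $\mathfrak D_N=(H_1,\dots,H_N)$ consists of i.i.d. copies of $H$. A *data-dependent distribution* is a Markov kernel from datasets to hyperparameters.

**Definition 4.1.** The *convergence set with time constant $T$* and its version *with margin $\rho$* are
$$\mathcal C_T(\alpha):=\{H:\ \Vert P_\alpha(H)\Vert\le e^{-K_\alpha/T}\},\qquad \mathcal C_T^\rho(\alpha):=\{H:\ e^tH\in\mathcal C_T(\alpha)\text{ for all }|t|\le\rho\}.$$
The *failure probabilities* are $q_T(\alpha):=\mathbb P\{H\notin\mathcal C_T(\alpha)\}$ and $q_T^\rho(\alpha):=\mathbb P\{H\notin\mathcal C^\rho_T(\alpha)\}$.

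**Remark 4.2.** The convergence set of Sucker and Ochs (2022) requires that the final loss is at most the initial loss. We include the speed in the definition: $H\in\mathcal C_T(\alpha)$ means that the loss shrinks by the factor $e^{-2K/T}$ from every initialization. Using a fixed initialization changes little. If the initial loss is spread equally over the $n$ eigendirections and $K\ge T\log n$, then shrinking it by $e^{-2K/T}$ already implies $H\in\mathcal C_{2T}(\alpha)$.

The learner aims for a value of $q_{sT}$ close to $\inf_\alpha q_T^\rho(\alpha)$. The following assumption holds throughout.

**Assumption 1.** For sufficiently large absolute constants $C_0$ and $T_0$,
$$T\ge T_0,\qquad 2\le s\le T,\qquad e^{-T}\le\rho\le(\log T)^{-C_0}.$$

**Notation 4.3.** We write $h:=\log(1/\rho)$, $\ d:=h\log^2T/\log s$ and $\xi:=\log s/(400\log T)$.

## 5 General Compression Theorem

A *grid set* is a non-empty finite union of *grid intervals* $[j\rho,(j+1)\rho]$, $j\in\mathbb Z$. Let $\Sigma(H)$ be the union of the grid intervals that contain the logarithm of an eigenvalue of $H$.

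A schedule fitted to a grid set may diverge between its intervals. We therefore fill in the places where the Green function is comparatively small.

**Definition 5.1.** Fix an integer $K\ge C_*sT\log(T/\rho)$, where $C_*$ is a large absolute constant. For a grid set $E$, let
$$F(E):=\{t\in\mathbb R:\ U_E(t)\le\xi M_E(t)\}.$$
The hyperparameter $\Gamma(E)$ is Gradient Descent with step-sizes $e^{-t_1},\dots,e^{-t_K}$, where $t_j$ is the smallest $j/K$-quantile of $\mu_{F(E)}$.

The first lemma says that filling costs at most a factor $s$ in speed.

**Lemma 5.2.** *For every grid set $E$, the set $F(E)$ is an interval set containing $E$. If $\gamma(E)\ge1/T$, then $|P_{\Gamma(E)}(e^t)|\le e^{-K/(sT)}$ for all $t\in F(E)$.*

The second says that filling recovers every omitted part of small weight.

**Lemma 5.3.** *There is an absolute constant $c_0>0$ for which the following holds with $w_0:=c_0\xi/h$. If $E'\subset E$ are grid sets and every component of $\mathbb R\setminus E'$ has $w_E$-measure at most $w_0$, then $E\subset F(E')$.*

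The proofs are in Appendices A.2 and A.3. Put $D:=\lceil2\log T/w_0\rceil$, so that $cd\le D\le Cd$.

**Theorem 5.4.** *Let $\alpha$ be any hyperparameter, let $H_1,\dots,H_k\in\mathcal C_T^\rho(\alpha)$, and put $E:=\bigcup_i\Sigma(H_i)$. There is a union $E'\subset E$ of at most $D$ grid intervals such that*
$$H_1,\dots,H_k\in\mathcal C_{sT}(\Gamma(E''))\qquad\text{for every grid set $E''$ with }E'\subset E''\subset E.$$

*Proof.* The margin gives $|P_\alpha(e^t)|\le e^{-K_\alpha/T}$ on $E$. Hence $\gamma(E)\ge1/T$ by (P3), and $w_E(\mathbb R)\le2\log T$. Choose $D$ points of $E$ that cut the line into pieces of weight at most $w_0$. Let $E'$ consist of one grid interval of $E$ containing each point. Then $E\subset F(E'')$ by Lemma 5.3, and $\gamma(E'')\ge1/T$ by (P2). Lemma 5.2 gives the claim. ∎

**Remark 5.5.** The statement is not asymptotic. If $K_\alpha\ge C_*T\log(T/\rho)$, we may take $K=\lceil sK_\alpha\rceil$. The schedule then reaches the competitor's target accuracy $e^{-K_\alpha/T}$.

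## 6 Learning with Optimal Guarantees

### 6.1 Guaranteed Convergence

If some competitor never fails, it suffices to apply $\Gamma$ to the training spectra.

**Theorem 6.1.** *Assume that $q_T^\rho(\alpha^*)=0$ for some $\alpha^*$. Then $\hat\alpha:=\Gamma\bigl(\bigcup_{i\le N}\Sigma(H_i)\bigr)$ satisfies*
$$\mathbb E_{\mathfrak D_N}[q_{sT}(\hat\alpha)]\le\frac D{N+1}.$$

### 6.2 Arbitrary Convergence Probability

For general competitors we use a uniform prior on a finite family $\mathcal M$ with at most $e^\Delta$ elements. We consider two choices.

a) *Data-independent prior.* Suppose that the spectrum of $H$ lies in $[1,\kappa]$. Let $\mathcal M$ consist of all $\Gamma(E)$, where $E$ is a union of at most $D$ grid intervals that meet $[0,\log\kappa]$. Here $\Delta:=D\log(2+\rho^{-1}\log\kappa)$.

b) *Data-dependent prior.* Let $H_1',\dots,H_N'$ be a second, independent dataset, with $N\ge2D$. Let $\mathcal M$ consist of all $\alpha_J:=\Gamma(\bigcup_{i\in J}\Sigma(H_i'))$, where $J$ is a non-empty set of at most $D$ indices. Here $\Delta:=D\log(eN/D)$.

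Let $\hat q(\alpha)$ be the fraction of $\mathfrak D_N$ outside $\mathcal C_{sT}(\alpha)$.

**Theorem 6.2.** *Let $\eta\in(0,1]$ and $\epsilon\in(0,1)$. In either case, let $\mathbb Q$ be the Gibbs posterior with density proportional to $e^{-\eta N\hat q}$. For every $\alpha^*$, with probability at least $1-3\epsilon$,*
$$\mathbb E_{\mathbb Q}[q_{sT}]\le(1+\eta)\Bigl(\mathbb E_{\mathbb Q}[\hat q]+\frac{D_{KL}(\mathbb Q\Vert\mathbb P_{\mathfrak H})+\log\frac1\epsilon}{\eta N}\Bigr)\le(1+3\eta)\,q_T^\rho(\alpha^*)+\frac{12(\Delta+\log\frac1\epsilon)}{\eta N}.$$
*In case a), there is moreover a posterior $\mathbb Q'$ with $D_{KL}(\mathbb Q'\Vert\mathbb P_{\mathfrak H})\le\Delta$ and $\mathbb E_{\mathbb Q'}[q_{sT}]\le q_T^\rho(\alpha^*)$.*

Both theorems are proved in Appendix A.4. The middle expression can be computed from the data, so the second inequality bounds the certificate itself. In case a), $\Delta\le Cdh$ whenever $\kappa\le e^{1/\rho}$.

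## 7 Lower Bounds

We construct a family $\mathcal F$ of distributions on diagonal matrices of size $n\le Cd$ with spectrum in $[1,T^7]$. Each member admits a Gradient Descent schedule $\alpha^*$ with $q_T^\rho(\alpha^*)=0$. The learner may know $\mathcal F$, may output any method of Section 4 with any horizon, and needs no margin.

**Theorem 7.1.** *For every $N\ge1$ and every data-dependent distribution $\mathbb Q$, there is a member of $\mathcal F$ for which*
$$\mathbb P_{\mathfrak D_N}\bigl\{\mathbb E_{\mathbb Q}[q_{sT}]\ge c\min\{1,d/N\}\bigr\}\ge c .$$

**Theorem 7.2.** *For every data-independent prior $\mathbb P_{\mathfrak H}$, there is a member of $\mathcal F$ for which every $\mathbb Q$ with $\mathbb E_{\mathbb Q}[q_{sT}]\le c$ satisfies*
$$D_{KL}(\mathbb Q\Vert\mathbb P_{\mathfrak H})\ge c\,d\log(1/\rho).$$

Thus Theorem 6.1 is optimal up to an absolute constant. So is the divergence of the prior in case a), for $T^7\le\kappa\le e^{1/\rho}$.

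**Remark 7.3.** Fix a small failure probability. Within the range $2\le s\le T$, the best slowdown that $N$ samples can guarantee is
$$s=\exp\bigl(\Theta(\log^2T\,\log(1/\rho)/N)\bigr).$$
Some conservatism in the learned trade-off is therefore unavoidable. Also, a bound that contains the term $D_{KL}/N$ needs $\Theta(d\log(1/\rho))$ samples with the best data-independent prior, whereas $\Theta(d)$ samples in total suffice with a data-dependent one.

**Remark 7.4.** The lower bounds do not use $\rho\ge e^{-T}$. Letting $\rho\to0$ shows that without a margin no sample size depending only on $T$ and $s$ suffices.

### 7.1 Construction of the Hard Distributions

The proofs fix absolute constants $C_1$ (large), $\beta$ (small) and $C_2$ (large) in this order, before $C_0$ and $T_0$. Define
$$\Lambda:=\lceil2\log(T/10)+4\log(C_2s)\rceil,\qquad a:=\frac{\log(T/10)}\Lambda,\qquad b:=\tfrac12-a,\qquad \delta:=\Bigl\lfloor\frac h{C_1b}\Bigr\rfloor^{-1}.$$
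Then $b$ is of order $\log s/\log T$, and $1/\delta\le Ch\log T$. Assumption 1 therefore ensures
$$\begin{gathered}\Lambda\le7\log T,\qquad \tfrac18\le a<\tfrac12,\qquad b\Lambda\ge2\log(C_2s),\\ C_1b\le\delta h\le2C_1b,\qquad 4\rho\le\delta\le\tfrac14,\qquad\log(1/\delta)\le\beta h.\end{gathered}\tag{2}$$
Divide $[0,\Lambda]$ into *cells* of length $\delta$. The cells in $[1,\Lambda-1]$ are called *inner*. Their number $m=(\Lambda-2)/\delta$ lies between $cd$ and $Cd$.

A member of $\mathcal F$ is specified by a number $p_0\in(0,\frac12]$ and a *hidden point* $X_I$ in every inner cell $I$. Its matrices have $m+1$ diagonal entries, whose logarithms are drawn independently as follows.

i) For each inner cell $I$, one logarithm is uniform on the interval $Z_I$ of length $2\rho$ centered at the midpoint of $I$.

ii) With probability $p_0$, the last logarithm is $X_I$ for a uniformly chosen inner cell $I$. Otherwise it is the midpoint of the first inner cell.

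The entries in i) prevent the learner from saving time by ignoring a range of scales. The next two lemmas show that a method which knows the hidden points can be fast, whereas a method which covers a sizeable part of almost every cell is slow.

**Lemma 7.5.** *Choose two points in every cell. There is a Gradient Descent schedule $\alpha^*$ such that $|P_{\alpha^*}(e^t)|\le e^{-K_{\alpha^*}/T}$ for every $t\in[0,\Lambda)$ within distance $2\rho$ of a chosen point.*

Choosing the midpoint and the hidden point of each inner cell gives $q_T^\rho(\alpha^*)=0$.

**Lemma 7.6.** *Let $S\subset[0,\Lambda]$ be an interval set with $\gamma(S)\ge1/(sT)$ and $|S\cap I|\ge\rho$ for every inner cell $I$. Then at least $\beta m$ inner cells are* thin, *meaning that $|S\cap I|<\delta\rho^\beta$.*

The lemmas are proved in Appendices A.5 and A.6, and the two theorems in Appendix A.7.

## 8 Conclusion

On quadratic problems, the statistical cost of trading convergence probability for speed is governed by $d=\log^2T\log(1/\rho)/\log s$. One explicit prior competes with all methods that have predetermined scalar coefficients, whatever the number of coefficients. In the stated ranges, no data-independent prior has a divergence of smaller order, and no learner improves on the rate $d/N$.

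**Limitations.** The results concern quadratics in exact arithmetic. They do not cover adaptive methods such as conjugate gradients, or matrix-valued hyperparameters. The constants are large, and we do not treat $1<s<2$. For competitors that fail with positive probability, we have not shown that the factors $\log(eN/D)$ and $1/\eta$ in Theorem 6.2 are necessary. Finally, we give no polynomial-time sampler for the Gibbs posterior.

## A Missing Proofs

### A.1 Proof of Lemma 3.1

Part a) follows from (1) and $x/(1+x)\le\min\{1,\log(1+x)\}$. In particular, $M_E(t+x)\le e^xM_E(t)$ for $x\ge0$.

For b), note that $f(x+i\varphi)=\frac12\log(1-2e^x\cos\varphi+e^{2x})$ is concave and decreasing in $\cos\varphi$. The same then holds for $U_E(t+i\varphi)$. This function equals $M_E(t)$ at $\cos\varphi=-1$ and is non-negative at $\cos\varphi=1$, which gives both inequalities.

For c), part a) gives $w_E([t,t+1])\le M_E(t+1)/(M_E(t)\log2)\le4$. Since $\mu_E$ has no atoms, it also gives
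$$w_E(\mathbb R)\le\int_0^1\frac{dv}{1/T+v\log2}=\frac{\log(1+T\log2)}{\log2}\le2\log T.\qquad∎$$

### A.2 Proof of Lemma 5.2

Write $F=F(E)$ and $u=g_E$.

*Step 1: the shape of $F$.* On each component of $(0,\infty)\setminus\exp(E)$, the function $\lambda\mapsto u(\lambda)-\xi u(-\lambda)$ is strictly concave, because $(\lambda-r)^{-2}>\xi(\lambda+r)^{-2}$ for $\lambda,r>0$. It is negative on $\exp(E)$, and positive near $0$ and near $\infty$. Hence $F$ is an interval set, and each of its components contains a component of $E$. In particular, all components of $F$ have length at least $\rho$.

*Step 2: a tail bound for harmonic measure.* Let $v=g_F$. For $x\ge0$, let $\omega_x$ be the harmonic measure of $\overline{\mathbb C}\setminus\exp(F)$ at $-x$. We claim that
$$\omega_x\{\lambda:\ v(-\lambda)\ge y\}\le2v(-x)/y\qquad\text{for all }y>0.\tag{3}$$
The function $r\mapsto v(-r)$ is continuous, increasing and unbounded. So it suffices to prove
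$$\omega_x([r,\infty))\le2v(-x)/v(-r)\qquad\text{for }r>x.\tag{4}$$
Let $\omega'$ be the harmonic measure of $\{|z|<r\}\setminus\exp(F)$ at $-x$, and let $O$ be the circle $\{z=re^{i\varphi}\}$. The maximum principle gives $\omega_x([r,\infty))\le\omega'(O)$. Lemma 3.1 b) gives
$$v(-x)=\int_Ov\,d\omega'\ge\frac{v(-r)}2\int_O(1-\cos\varphi)\,d\omega'.\tag{5}$$
The harmonic function $\operatorname{Re}z$ is positive on $\exp(F)$. Hence $r\int_O\cos\varphi\,d\omega'\le-x\le0$, that is,
$$\omega'(O)\le\int_O(1-\cos\varphi)\,d\omega'.\tag{6}$$
Together, (5) and (6) prove (4).

*Step 3: the cost of filling.* Put $\zeta=16\xi$. Integrating (3) gives
$$\int v(-\lambda)^{1-\zeta}\,\omega_x(d\lambda)\le\frac{(2v(-x))^{1-\zeta}}\zeta\le\frac2\zeta\,v(-x)^{1-\zeta}.$$
The function $u-v$ is bounded and harmonic off $\exp(F)$, and it equals $u$ on $\exp(F)$. By the definition of $F$,
$$u(-x)\le v(-x)+\xi\int u(-\lambda)\,\omega_x(d\lambda).$$
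Let $R=\max\exp(F)$ and $A=\max_{0\le x\le R}u(-x)/v(-x)^{1-\zeta}$. The last two displays give $A\le v(-R)^\zeta+A/8$.

Comparison with the interval $[Re^{-\rho},R]$ yields $v(-R)\le\log(16/\rho)\le2T$. Therefore $1/T\le u(0)\le\frac87(2T)^\zeta v(0)^{1-\zeta}$, and
$$\frac1{\gamma(F)}\le\frac87T\Bigl(\frac{16}7T^2\Bigr)^{\zeta/(1-\zeta)}\le\frac87T^{1+6\zeta}\le\frac87s^{1/4}T\le\sqrt s\,T.\tag{7}$$

*Step 4: passing to step-sizes.* Let $\mu=\mu_F$, $t_0=-\infty$ and $B_j=(t_{j-1},t_j]$, so that $\mu(B_j)=1/K$. Fix $t\in F$. We may assume that $t\in(t_{k-1},t_k)$ for some $k$, since otherwise $e^t$ is a root of $P_{\Gamma(E)}$.

The function $y\mapsto f(t-y)$ decreases for $y<t$. For $y>t$ it increases and is negative. Thus $f(t-t_j)$ is at most the $\mu$-average of this function over $B_j$ if $j<k$, and over $B_{j+1}$ if $k\le j<K$. Also $f(t-t_K)<0$. Summing, and using (1) with $U_F(t)=0$, we get
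$$\log|P_{\Gamma(E)}(e^t)|\le-K\gamma(F)-K\int_{B_k}f(t-y)\,\mu(dy).$$
For $r<\rho/2$, the interval $[t-r,t+r]$ meets at most two components of $F$. Comparing with their arcsine laws by (P2) shows that $\mu([t-r,t+r])\le C\sqrt{r/\rho}$. This bound is trivial for larger $r$. Since $-f(x)\le1+\log^+(1/|x|)$,
$$-K\int_{B_k}f(t-y)\,\mu(dy)\le1+\int_0^\infty\min\{1,CK\rho^{-1/2}e^{-x/2}\}\,dx\le\log(CK^2/\rho).$$
By (7), $\log|P_{\Gamma(E)}(e^t)|\le-K/(\sqrt sT)+\log(CK^2/\rho)$. As $s^{-1/2}-s^{-1}\ge0.4/s$ and $s\le T$, this is at most $-K/(sT)$ when $C_*$ is large. ∎

### A.3 Proof of Lemma 5.3

Points of $E'$ lie in $F(E')$. So fix a point of $E\setminus E'$ and translate the axis to make it $0$. Write $U,M,\mu$ for $U_E,M_E,\mu_E$, and put $M_0=M(0)$. Let $\mathbb D$ be the unit disc and $\omega$ the harmonic measure of $\mathbb D\setminus E'$ at $0$. By Lemma 3.1,
$$U_{E'}(0)=\int_{\partial\mathbb D}U_{E'}\,d\omega\le e\,M_{E'}(0)\,\omega(\partial\mathbb D).$$
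It therefore suffices to prove $\omega(\partial\mathbb D)\le\xi/e$.

*Step 1: boundary values.* The harmonic function $\operatorname{Re}z^2$ vanishes at $0$ and is non-negative on $\mathbb R$. On $\partial\mathbb D$ it equals $1-2(\operatorname{Im}z)^2$. Hence
$$\omega(\partial\mathbb D)\le2\int_{\partial\mathbb D}(\operatorname{Im}z)^2\,d\omega.\tag{8}$$
Lemma 3.1 gives $cM_0(\operatorname{Im}z)^2\le U(z)\le eM_0$ on $\overline{\mathbb D}$. Thus $\int_{\partial\mathbb D}U\,d\omega\ge cM_0\,\omega(\partial\mathbb D)$.

*Step 2: moving the mass onto $E'$.* Let $\sigma$ be the restriction of $\mu$ to $(-1,1)\setminus E'$. Its total mass is at most $4M_0$. Each component $(l,l')$ of this set has mass at most $ew_0M_0$. Define $\tilde\sigma$ by spreading the mass of each component uniformly over $[l',l'+\rho]$. Either $l'=1$, or this interval lies in $E'$. The intervals $(l,l'+\rho)$ are pairwise disjoint.

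Let $G(z,t)=\log|(1-zt)/(z-t)|$ for $t\in(-1,1)$, and $G(z,t)=0$ for all other real $t$. Put
$$V(z):=U(z)+\int G(z,t)\,(\sigma-\tilde\sigma)(dt).$$
By (P1), $V$ is continuous on $\overline{\mathbb D}$. By (1), it is harmonic on $\mathbb D\setminus E'$. It equals $U$ on $\partial\mathbb D$.

Split $G=G_1+G_2$ with $G_1=\min\{G,5h\}$. For $y\in(-1,1)$, the function $G_1(y,\cdot)$ is unimodal, so its total variation is $10h$. Mass moves only within the disjoint intervals $(l,l'+\rho)$, and therefore
$$\Bigl|\int G_1(y,t)\,(\sigma-\tilde\sigma)(dt)\Bigr|\le10e\,h\,w_0M_0.$$
Moreover $0\le G_2(y,t)\le\log^+(2\rho^5/|t-y|)$, which gives $\int G_2(y,t)\,\tilde\sigma(dt)\le16M_0\rho^4$. Since $U=0$ on $E'$,
$$V\ge-CM_0(hw_0+\rho^2)\qquad\text{on }E'\cap\mathbb D.\tag{9}$$

*Step 3: the value at the center.* Let $J\subset E$ be an interval of length $\rho$ containing $0$. Let $g$ be the Green function of $\mathbb C\setminus J$ with pole at infinity. Then $g\ge1$ on $\partial\mathbb D$ and $g(z)\le C\sqrt{|z|/\rho}$. The maximum principle gives $U\le eM_0g$ on $\mathbb D$. By Jensen's formula and $U(0)=0$,
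$$\int G_2(0,t)\,\sigma(dt)\le\int\log^+\frac{\rho^5}{|t|}\,\mu(dt)=\frac1{2\pi}\int_0^{2\pi}U(\rho^5e^{i\varphi})\,d\varphi\le CM_0\rho^2 .$$
Hence $V(0)\le CM_0(hw_0+\rho^2)$.

Now insert Step 1 and (9) into $V(0)=\int V\,d\omega$. This yields
$$\omega(\partial\mathbb D)\le C(hw_0+\rho^2)=C(c_0\xi+\rho^2).$$
For small $c_0$ this is at most $\xi/e$, because $\xi\ge c/\log T$, $\rho\le1/\log T$ and $T\ge T_0$. ∎

### A.4 Proofs of Theorems 6.1 and 6.2

*Proof of Theorem 6.1.* Draw $H_1,\dots,H_{N+1}$. Put $E=\bigcup_j\Sigma(H_j)$ and $E_i=\bigcup_{j\ne i}\Sigma(H_j)$. Almost surely $\gamma(E_i)\ge\gamma(E)\ge1/T$, by (P2) and (P3).

The sets $E\setminus E_i$ are disjoint, and $w_E(\mathbb R)\le2\log T$. So at most $D$ indices satisfy $w_E(E\setminus E_i)>w_0$. For every other index, Lemmas 5.3 and 5.2 give $H_i\in\mathcal C_{sT}(\Gamma(E_i))$. By exchangeability, the probability that $H_{N+1}\notin\mathcal C_{sT}(\Gamma(E_{N+1}))$ is at most $D/(N+1)$. ∎

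*Proof of Theorem 6.2.* Write $q=q_{sT}$, $L=\log(1/\epsilon)$ and $\mathcal C=\mathcal C_T^\rho(\alpha^*)$. We first find a good element $\alpha'\in\mathcal M$.

In case a), only finitely many sets $\Sigma(H)$ occur. Theorem 5.4 therefore gives $\alpha'\in\mathcal M$ such that $\mathcal C_{sT}(\alpha')$ contains every $H\in\mathcal C$ with spectrum in $[1,\kappa]$. Thus $q(\alpha')\le q_T^\rho(\alpha^*)$. The point mass at $\alpha'$ proves the last claim of the theorem.

In case b), put $\mathcal B_J=\mathcal C\setminus\mathcal C_{sT}(\alpha_J)$ and $\mathcal B_\emptyset=\mathcal C$. Apply Theorem 5.4 to those $H_i'$ that lie in $\mathcal C$. It gives a set $J$ of at most $D$ indices such that $\mathcal B_J$ contains no $H_i'$. If no $H_i'$ lies in $\mathcal C$, take $J=\emptyset$.

For fixed $J$, the set $\mathcal B_J$ is independent of at least $N/2$ of the samples. So the probability that it has mass above $x$ and contains no sample is at most $e^{-xN/2}$. There are at most $e^\Delta$ sets $J$. Hence, with probability at least $1-\epsilon$, some $\alpha'\in\mathcal M$ satisfies
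$$q(\alpha')\le q_T^\rho(\alpha^*)+2(\Delta+L)/N.\tag{10}$$
If $J=\emptyset$, any element of $\mathcal M$ will do.

Now condition on the prior. A Bernoulli variable $Y$ with mean $q$ satisfies
$$\mathbb E[e^{-\eta Y}]\le e^{-\eta(1-\eta/2)q},\qquad \mathbb E[e^{\eta Y}]\le e^{\eta(1+\eta)q}.$$
The first bound lets us apply Lemma 3.2 to $\Phi=\eta N((1-\eta/2)q-\hat q)$. Since $(1-\eta/2)^{-1}\le1+\eta$, this proves the first inequality of the theorem with probability at least $1-\epsilon$.

The second bound and Markov's inequality give $\hat q(\alpha')\le(1+\eta)q(\alpha')+L/(\eta N)$ with probability at least $1-\epsilon$. The Gibbs posterior minimizes $\mathbb E_{\mathbb Q}[\hat q]+D_{KL}(\mathbb Q\Vert\mathbb P_{\mathfrak H})/(\eta N)$, so this quantity is at most $\hat q(\alpha')+\Delta/(\eta N)$. Combining these estimates with (10) and $(1+\eta)^2\le1+3\eta$ proves the second inequality. ∎

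### A.5 Proof of Lemma 7.5

Here and in A.6 we use the following properties of $f$ and of $k(x):=|f'(x)|=e^x/|e^x-1|$.

- For $|x|\le1$, we have $|f(x)-\log|x||\le1$ and $k(x)\le C/|x|$.
- For $|x|\ge1$, we have $k(x)\le C\min\{1,e^x\}$.
- On an interval of length $\delta$ at distance at least $\delta$ from $0$, the function $k$ varies by a bounded factor.

*Step 1: a continuous distribution of roots.* Expanding the logarithm in a power series gives
$$\int_{\mathbb R}f(t-x)e^{ax}\,dx=\Bigl(\frac1{a^2}-\sum_{j\ge1}\frac2{j^2-a^2}\Bigr)e^{at}=\frac\pi a\cot(\pi a)\,e^{at}\le170\,b\,e^{at}.$$
For $0\le t<\Lambda$, the two tails of this integral satisfy
$$\int_{-\infty}^0f(t-x)e^{ax}\,dx\ge\int_0^\infty\log(e^y-1)e^{-ay}\,dy\ge\frac1{a^2}-\frac{\pi^2}6\ge2,$$
$$\int_\Lambda^\infty f(t-x)e^{ax}\,dx=-e^{a\Lambda}\sum_{j\ge1}\frac{e^{j(t-\Lambda)}}{j(j-a)}\ge2e^{a\Lambda}f(t-\Lambda).$$
Let $\nu$ have density $e^{ax}$ on $[0,\Lambda]$ and an atom of mass $2e^{a\Lambda}$ at $\Lambda$. Its total mass is at most $10e^{a\Lambda}=T$, and
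$$\int f(t-x)\,\nu(dx)\le170\,b\,e^{at}-2.$$

*Step 2: concentrating the roots.* In every cell, move the continuous part of $\nu$ in equal halves to the two chosen points. Call the result $\tilde\nu$. Let $t$ be within $2\rho$ of a chosen point. We bound the change in $\int f(t-x)\,\nu(dx)$.

The cells at distance at least $\delta$ from $t$ contribute at most
$$C\delta\int_{|t-x|\ge\delta}k(t-x)e^{ax}\,dx\le C\delta\log(1/\delta)\,e^{at}.$$
At most four cells remain, each with mass of order $\delta e^{at}$. At each of their chosen points, $f(t-\cdot)$ exceeds its weighted cell average by at most $C$. At the chosen point close to $t$, the excess is at most $C+\log(\rho/\delta)$. The total change is therefore at most $\delta e^{at}(C\log(1/\delta)-ch)$.

By (2), this is at most $-c_1\delta he^{at}$ once $\beta$ is small. Here $c_1>0$ does not depend on $C_1$, $\beta$ or $C_2$. Fix $C_1\ge170/c_1$. Then $\int f(t-x)\,\tilde\nu(dx)\le-2$.

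*Step 3: rounding.* For a large number $R$, use the step-size $e^{-x}$ exactly $\lceil R\tilde\nu(\{x\})\rceil$ times for every atom $x$. The function $f$ is bounded above on $[-\Lambda,\Lambda]$. So, as $R\to\infty$,
$$K_{\alpha^*}\le RT+O(1),\qquad\log|P_{\alpha^*}(e^t)|\le-2R+O(1),$$
uniformly over the points $t$ under consideration. The claim follows for large $R$. ∎

### A.6 Proof of Lemma 7.6

Write $U,M,\mu$ for $U_S,M_S,\mu_S$. For an inner cell $I$, let $\sigma_I$ be the uniform distribution on $S\cap I$. For all $z\in\mathbb C$, rearrangement gives
$$\int\log\frac1{|z-y|}\,\sigma_I(dy)\le1+\log\frac2{|S\cap I|}.\tag{11}$$
Suppose that fewer than $\beta m$ inner cells are thin. We show that $\gamma(S)<1/(sT)$.

*Step 1: a pointwise bound.* We claim that $U(t)\le300\,\delta h\,M(t)$ for $t\in[3,\Lambda-3]$. On the rectangle $|x|\le2$, $|y|\le1$, with $z=x+iy$, consider
$$v(z)=\frac{U(t+z)}{e^2M(t)}\le1,\qquad B(z)=x^2-y^2+2|y|.$$
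The function $B$ is harmonic off the real axis and is at least $1$ on the boundary of the rectangle. If $v(0)=0$, there is nothing to prove. Otherwise, by the maximum principle, $v-B$ attains a positive maximum at a real point $x_0$. This point satisfies $|x_0|<1$ and $v(0)\le v(x_0)$.

On the disc $|z-x_0|\le4\delta$ we have
$$v\le v(x_0)+B-B(x_0)\le A:=v(x_0)+20\delta.$$
Let $I$ be the cell containing $t+x_0$. Let $\psi$ be the Green potential, in this disc, of $\sigma_I$ translated by $-t$. Then $\psi\le2h$ by (11), and $\psi(x_0)\ge\log4>1$.

The function $A-v-A\psi/(2h)$ is non-negative on the boundary circle. It is also non-negative on the support of the measure, where $v=0$. Elsewhere in the disc it is superharmonic, so it is non-negative throughout. At $x_0$ this gives $A\le40\delta h$. The claim follows since $40e^2\le300$.

*Step 2: cells that are not thin.* Let $t$ lie in such an inner cell $I$. Since $U=0$ on $S$,
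$$U(t)=\int\Bigl[f(t-y)-\int f(t'-y)\,\sigma_I(dt')\Bigr]\mu(dy).$$
By (11), the bracket is at most $\beta h+C$ if $|t-y|\le2\delta$. Otherwise it is at most $C\delta k(t-y)$. For $|x|\ge1$ we have $k(x)\le C\log(1+e^x)$. With (1), this gives
$$U(t)\le\int\chi(t-y)\,\mu(dy)+C\delta M(t),\qquad \chi(x):=(\beta h+C)\mathbf 1_{|x|\le2\delta}+\frac{C\delta}{|x|}\mathbf 1_{2\delta<|x|\le1}.$$
By (2), $\int\chi\le C\beta\delta h$. By Lemma 3.1, $M(t)\ge M(y)/e$ for $|t-y|\le1$, and $w_S(\mathbb R)\le4\Lambda$. Hence the integral of $U/M$ over all these cells is at most $C\beta\delta h\Lambda$.

The thin cells have total length at most $\beta\Lambda$. On them we use Step 1, except outside $[3,\Lambda-3]$, where we use $U\le M$. Since $\delta h\le2C_1b$, we can fix $\beta$ so small that
$$\int_0^\Lambda\frac{U(t)}{M(t)}\,dt\le6+C\beta\delta h\Lambda\le6+\frac{b\Lambda}2.\tag{12}$$

*Step 3: the upper end.* By (1), $M(t)-U(t)=\int\log\coth(|t-y|/2)\,\mu(dy)$. Let $\sigma$ be the average of $\sigma_I$ over the $1/\delta$ cells in $[\Lambda-2,\Lambda-1]$. Then
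$$M(\Lambda-2)\le\int(M-U)\,d\sigma\le\sup_y\int\log\coth\frac{|t-y|}2\,\sigma(dt)\le C\delta h+\int_{\mathbb R}\log\coth\frac{|x|}2\,dx\le C.$$
Here we used (11) for the cells within distance $\delta$ of $y$, monotonicity of the kernel for the others, and $\delta h\le C_1$. As $M'\le1$, it follows that $\int_\Lambda^\infty e^{-y/2}M(y)\,dy\le Ce^{-\Lambda/2}$.

*Step 4: growth across the scales.* The function $g_S$ is continuous on $\mathbb C$, harmonic on $\mathbb C\setminus[0,\infty)$ and of logarithmic growth. The Poisson formula for the slit plane therefore gives
$$M(t)=\int_{\mathbb R}\frac{U(y)}{2\pi\cosh((t-y)/2)}\,dy.$$
The kernel is a symmetric probability density, and $U(y)\le M(t)$ for $y\le t$. Hence
$$\frac{M(t)}2\le\frac1\pi\int_t^\infty e^{-(y-t)/2}U(y)\,dy.$$
Put $\tilde M(t)=e^{-t/2}M(t)$. For $0\le t\le\Lambda$, Step 3 now yields
$$\tilde M(t)\le Ce^{-\Lambda/2}+\int_t^\Lambda\frac{U(y)}{M(y)}\,\tilde M(y)\,dy.$$
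By Grönwall's inequality, (12) and (2),
$$\gamma(S)\le M(0)\le Ce^{-\Lambda/2+b\Lambda/2}=Ce^{-a\Lambda}e^{-b\Lambda/2}\le\frac{10C}{C_2sT}.$$
The constant $C$ does not depend on $C_2$. Fixing $C_2>10C$ gives $\gamma(S)<1/(sT)$, a contradiction. ∎

### A.7 Proofs of Theorems 7.1 and 7.2

For a hyperparameter $\alpha$, let
$$S_\alpha:=\{t\in[0,\Lambda]:\ |P_\alpha(e^t)|\le e^{-K_\alpha/(sT)}\}.$$
Call $\alpha$ *admissible* if $|S_\alpha\cap Z_I|\ge\rho$ for every inner cell $I$. If $\alpha$ is not admissible, then $q_{sT}(\alpha)\ge\frac12$ for every member of $\mathcal F$.

If $\alpha$ is admissible, remove the finitely many isolated points of $S_\alpha$. By (P3), the remaining interval set satisfies the hypotheses of Lemma 7.6. So $S_\alpha$ has at least $\beta m$ thin cells.

For admissible $\alpha$, let $r_X(\alpha)$ be the fraction of inner cells with $X_I\notin S_\alpha$. Otherwise put $r_X(\alpha)=1$. In both cases
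$$q_{sT}(\alpha)\ge p_0\,r_X(\alpha).\tag{13}$$
In both proofs we draw the hidden points independently and uniformly from their cells.

*Proof of Theorem 7.1.* Take $p_0=\min\{\frac12,\beta m/(2N)\}$. Draw $X$, then the dataset, then $\alpha\sim\mathbb Q$. Call a cell *seen* if it was selected in step ii) for some training problem. The expected number of seen cells is at most $p_0N\le\beta m/2$.

Condition on these selections, on the dataset and on $\alpha$. The hidden point of every unseen cell is still uniform. If that cell is thin, the point misses $S_\alpha$ with probability at least $1-\rho^\beta\ge\frac12$. Hence $\mathbb E[r_X(\alpha)]\ge\beta/4$.

Consequently, some fixed $X$ satisfies $\mathbb E_{\mathfrak D_N}\mathbb E_{\mathbb Q}[r_X]\ge\beta/4$. Since $0\le r_X\le1$, the event $\mathbb E_{\mathbb Q}[r_X]\ge\beta/8$ has probability at least $\beta/8$. The claim follows from (13) and $m\ge cd$. ∎

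*Proof of Theorem 7.2.* Take $p_0=\frac12$ and $\mathcal G_X=\{\alpha:\ r_X(\alpha)<\beta/2\}$. If $\alpha\in\mathcal G_X$, then $\alpha$ is admissible and $X_I\in S_\alpha$ for at least $\beta m/2$ thin cells. For fixed $\alpha$, a union bound over sets of cells shows that this has probability at most $2^m\rho^{\beta^2m/2}$. By Fubini's theorem, some fixed $X$ satisfies
$$\mathbb P_{\mathfrak H}(\mathcal G_X)\le2^m\rho^{\beta^2m/2}.$$
Suppose that $\mathbb E_{\mathbb Q}[q_{sT}]\le\beta/8$. Then (13) and Markov's inequality give $\mathbb Q(\mathcal G_X)\ge\frac12$. The data-processing inequality yields
$$D_{KL}(\mathbb Q\Vert\mathbb P_{\mathfrak H})\ge\frac12\log\frac1{\mathbb P_{\mathfrak H}(\mathcal G_X)}-\log2\ge\frac m2\Bigl(\frac{\beta^2h}2-\log2\Bigr)-\log2\ge c\,d\,h,$$
because $h$ is large by Assumption 1. ∎
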